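\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Number of Deterministic Plans\\ in an Optimal Transportation Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine how many deterministic plans are needed to write an optimal plan for the quadratic cost between two arbitrary measures with finite second moments. For finitely supported measures, two are enough in every dimension, by a theorem of Auricchio and Veneroni. We show that in the plane three are always enough, that the third can be given arbitrarily small mass, and that it cannot always be removed. In dimension three, no finite number is enough. There, the optimal plan between two compactly supported measures can be unique and still give arbitrarily small mass to the graph of every map, in either direction.
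\end{abstract}
\vspace{0.5cm}

\noindent AMS: 49Q22, 05C70, 52B12, 03E15.

\section{Introduction}

The Optimal Transport problem has two classical formulations. Monge \cite{Monge} moves a measure $\mu$ onto a measure $\nu$ by a map, while Kantorovich \cite{Kant} allows the mass of a point to split. For the quadratic cost on $\R^d$, the optimal plan is induced by a map when $\mu$ is absolutely continuous \cite{Brenier} and, more generally, when $\mu$ does not charge Lipschitz hypersurfaces \cite{GM96}.

When one map is not enough, a few often are. Gangbo and McCann \cite{GM00} use two maps for measures with densities on the boundaries of strictly convex bodies. Under the subtwist condition, the optimal plan lies on the union of a graph and an antigraph \cite{CMN,AKM}. Finitely many graphs are obtained from the $m$-twist condition in \cite{Moameni}, and for layered targets in \cite{AM}. All these results require some regularity of a marginal. At the opposite extreme, Auricchio and Veneroni \cite{AV} prove that, between finitely supported measures, some optimal plan is the sum of two deterministic plans, one in each direction. Thus two maps suffice both for very regular and for very singular marginals. It is natural to ask whether two, or any fixed number, suffice for \emph{all} marginals.

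Outside the Euclidean setting, the obstacle is known to be measurability. An extreme doubly stochastic measure lives on a forest \cite{BS}, and a forest splits into a graph and an antigraph by the axiom of choice \cite{HW}. The examples of Losert \cite{Losert}, Laczkovich \cite{Lacz}, and Kun \cite{Kun} show that a measurable splitting may not exist. One can tailor a cost function to such an example. To our knowledge, however, it was not known whether this can happen for the quadratic cost in the plane or in space, where optimal plans have to be cyclically monotone.

In this paper, we answer the question in every dimension. The number of deterministic plans needed in the worst case is
\[
2\quad\text{on }\R,\qquad\qquad 3\quad\text{on }\R^2,\qquad\qquad \infty\quad\text{on }\R^d,\ d\geq 3.
\]
The first value is elementary. In the plane, the decomposition of \cite{AV} holds for all marginals up to a third deterministic plan of arbitrarily small mass (Theorem \ref{thm:plane}), which is sometimes necessary (Theorem \ref{thm:fold} and Corollary \ref{cor:plane}). In $\R^3$, for every $r$, we construct a unique optimal plan of which no map carries much more than the fraction $1/r$ (Theorem \ref{thm:space} and Corollary \ref{cor:space}).

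The last construction uses two known ideas. Uniqueness is forced by a tower of truncated abelian covers, as in Kun \cite{Kun}. Large degrees are produced by a variant of Ziegler's projected products of polygons \cite{Ziegler}. The difficulty is to realize the whole tower in $\R^3$, where each vertex has four parameters and must satisfy about $r$ equations. We overcome it by replacing points with parabolas, and by using each cover to create the freedom needed to realize the next one (Lemma \ref{lm:lift}).

\section{Basic Notions on Deterministic Plans}

In this section, we fix the terminology, recall the discrete theorem of \cite{AV}, and list the standard facts that we use.

We denote by $\PP_2(\R^d)$ the set of Borel probability measures on $\R^d$ with finite second moment, and by $\Pi(\mu,\nu)$ the set of transportation plans, i.e., of probability measures on the product space with marginals $\mu$ and $\nu$. Unless another cost is mentioned, a plan is \emph{optimal} if it minimizes $\int|x-y|^2\,{\rm d}\pi$ over $\Pi(\mu,\nu)$.

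\begin{definition}
Let $X$ and $Y$ be Polish spaces. A Borel set $\Gamma\subset X\times Y$ is a \emph{graph} if it contains at most one point $(x,y)$ for each $x$, and an \emph{antigraph} if it contains at most one point $(x,y)$ for each $y$. A \emph{deterministic plan} is a finite nonnegative measure concentrated on a graph or on an antigraph.
\end{definition}

\noindent Equivalently, a deterministic plan has the form $(Id,h)_\#\rho$ or $(h,Id)_\#\rho$ with $h$ Borel. A plan is a sum of $k$ deterministic plans if and only if it is concentrated on a union of $k$ sets, each of which is a graph or an antigraph.

\begin{definition}
Given $\mu,\nu\in\PP_2(\R^d)$, we denote by $\kappa(\mu,\nu)$ the least $k$ such that some optimal plan between $\mu$ and $\nu$ is a sum of $k$ deterministic plans. If there is no such $k$, we set $\kappa(\mu,\nu)=\infty$.
\end{definition}

\noindent In \cite{AV}, an optimal plan between finitely supported measures is called \emph{trim} if its support has the least possible cardinality.

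\begin{theorem}[Theorem 3, \cite{AV}]
\label{thm:AV}
Let $\mu$ and $\nu$ be probability measures with full support on a finite set. For any cost function, every trim plan can be written as
\begin{equation}
\label{eq:AV}
\pi=(Id,h^{(1)})_\#\mu^{(1)}+(h^{(2)},Id)_\#\nu^{(2)}
\end{equation}
for some maps $h^{(1)},h^{(2)}$ and some measures $\mu^{(1)}\leq\mu$ and $\nu^{(2)}\leq\nu$.
\end{theorem}

\noindent Trim plans are extreme points of $\Pi(\mu,\nu)$. For general marginals, extremality alone does not select a good plan, as the following example shows.

\begin{example}
Let $\mu$ and $\nu$ be the uniform measures on $[0,1]\times\{0\}$ and $\{0\}\times[0,1]$. All plans have the same cost, so $\kappa(\mu,\nu)=1$. Among the extreme optimal plans, however, there is a copy of Losert's measure \cite{Losert}, which is not concentrated on countably many graphs of functions.
\end{example}

\noindent We use the following results.
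\begin{enumerate}
\item[(F1)] For $\mu,\nu\in\PP_2(\R^d)$ there is a lower semicontinuous convex function $\varphi$ such that a plan is optimal if and only if it is concentrated on the closed set $\partial\varphi=\{(x,y):\varphi(x)+\varphi^*(y)=\sca{x}{y}\}$ (Theorems 2.9 and 2.12, \cite{Villani}).
\item[(F2)] If a plan is optimal for a lower semicontinuous cost $c$ with values in $[0,\infty]$, and its cost is finite, then it is concentrated on a $c$-cyclically monotone Borel set (Theorem 6.1.4, \cite{AGS}).
\item[(F3)] A Borel set with countable sections has Borel projection and is a countable union of graphs. An analytic set with analytic complement is Borel (Theorems 18.10 and 14.11, \cite{Kechris}).
\item[(F4)] If all classes of a Borel equivalence relation on a standard Borel space are countably infinite, there are Borel sets $M_1\supset M_2\supset\cdots$ with empty intersection, each of which meets every class (Lemma 6.7, \cite{KM}).
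\end{enumerate}

\section{Structure of planar optimal transportation plans}

In what follows, we show that three deterministic plans are sufficient in the plane, and then that they are necessary. We regard a set $\Gamma\subset X\times Y$ as the set of edges of a bipartite graph with vertex set $X\sqcup Y$, and we call it a \emph{forest} if it has no cycles. We denote by $J$ the rotation of $\R^2$ by a right angle.

\begin{definition}
A set $\Gamma\subset\R^2\times\R^2$ is \emph{lexicographically monotone} if, for all $(x,y),(x',y')\in\Gamma$, we have $\sca{x-x'}{y-y'}\geq0$ and, in case of equality, also $\sca{J(x-x')}{y-y'}\geq0$.
\end{definition}

\noindent The next lemma provides our substitute for a trim plan. It combines a secondary variational problem with the extremality criterion of Douglas \cite{Douglas} and Lindenstrauss \cite{Lind}. That extreme plans live on forests is due to Bene\v{s} and \v{S}t\v{e}p\'an \cite{BS}, and we include the short argument.

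\begin{lemma}
\label{lm:forest}
For any $\mu,\nu\in\PP_2(\R^2)$, some optimal plan is concentrated on a $\sigma$-compact lexicographically monotone forest.
\end{lemma}

\begin{proof}
Take $\varphi$ as in (F1). Let $c(x,y)=|Jx-y|^2$ on $\partial\varphi$ and $c=\infty$ elsewhere. This cost is lower semicontinuous, and the plans of finite cost are exactly the optimal plans. The minimizers for $c$ form a nonempty compact face of $\Pi(\mu,\nu)$. By the Krein--Milman theorem, one of them, $\pi$, is an extreme point of $\Pi(\mu,\nu)$.

By (F2), $\pi$ is concentrated on a $c$-cyclically monotone Borel subset of $\partial\varphi$. For two points $(x,y),(x',y')$ of this subset, we have
\begin{align*}
\sca{x-x'}{y-y'}={}&\big(\varphi(x)+\varphi^*(y')-\sca{x}{y'}\big)\\
&+\big(\varphi(x')+\varphi^*(y)-\sca{x'}{y}\big),
\end{align*}
and both brackets are nonnegative. If their sum vanishes, then $(x,y')$ and $(x',y)$ belong to $\partial\varphi$, and $c$-cyclical monotonicity gives $\sca{J(x-x')}{y-y'}\geq0$. Hence the subset is lexicographically monotone.

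The functions $a(x)+b(y)$, with $a$ and $b$ bounded and Borel, are dense in $L^1(\pi)$. Otherwise they would be annihilated by a nonzero $g$ with $|g|\leq1$, and $(1\pm g)\pi$ would belong to $\Pi(\mu,\nu)$. Therefore, there is a Borel set of full measure on which the indicator of each member $A$ of a countable base of $\R^2\times\R^2$ is a pointwise limit of such functions. Along a cycle in this set, the alternating sum of $a(x)+b(y)$ vanishes, and so does that of the indicator of $A$. Since $A$ can be chosen to contain exactly one edge of the cycle, there are no cycles. We conclude by intersecting the two sets and using inner regularity.
\end{proof}

\begin{theorem}
\label{thm:plane}
For any $\mu,\nu\in\PP_2(\R^2)$ there is an optimal plan $\pi$ with the following property. For every $\eps>0$, we can find Borel maps $h^{(1)},h^{(2)},h^{(3)}$ and nonnegative measures $\mu^{(1)},\nu^{(2)},\mu^{(3)}$ such that $\mu^{(3)}(\R^2)<\eps$ and
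\begin{equation}
\label{eq:three}
\pi=(Id,h^{(1)})_\#\mu^{(1)}+(h^{(2)},Id)_\#\nu^{(2)}+(Id,h^{(3)})_\#\mu^{(3)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi$ and $\Gamma\subset X\times Y$ be given by Lemma \ref{lm:forest}, where $X$ and $Y$ are two copies of $\R^2$. Call a vertex \emph{wide} if its neighbours are not collinear. By monotonicity, the neighbourhoods of two distinct vertices on the same side are weakly separated by a line, so their convex hulls have disjoint interiors. Hence there are only countably many wide vertices.

Suppose that $y_1,y,y_2$ are neighbours of $x$, with $y$ strictly between $y_1$ and $y_2$, and let $x'$ be a neighbour of $y$. The vectors $y_1-y$ and $y_2-y$ have opposite directions, so the two inequalities $\sca{x-x'}{y_i-y}\geq0$ are equalities. We then have $\sca{J(x-x')}{y_i-y}\geq0$, and these are equalities for the same reason. Thus $x'=x$, and $y$ has degree one. The same argument applies with the two sides exchanged. Consequently, a vertex which is not wide has at most two neighbours of degree larger than one.

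Let $W$ be the union of the components of $\Gamma$ that contain a wide vertex, and let $D$ be the set of vertices of degree larger than one. Both sets are $\sigma$-compact. The forest $\Sigma$ induced by $\Gamma$ on $D\setminus W$ is Borel and has degrees at most two. Its components are therefore finite paths (possibly single vertices), rays, or two-sided infinite paths. By (F3), they are the classes of a Borel equivalence relation, and the union of the infinite ones is Borel.

We apply (F4) to the vertices of $X$ lying in infinite components of $\Sigma$. This gives a Borel set $M\subset X$ of such vertices, with $\mu(M)<\eps$, that meets every infinite component. By (F3), we can select one edge of $\Sigma$ at each point of $M$ in a Borel way. The selected edges form a graph $\Gamma_3$, and $\pi(\Gamma_3)<\eps$.

Let $F=\Gamma\setminus\Gamma_3$. The components of $F$ that contain an edge are of three kinds, and we choose a root in each of them.
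\begin{itemize}
\item Countably many components lie in $W$. We choose their roots arbitrarily.
\item A component may be a single edge whose endpoints both have degree one in $\Gamma$. Its root is the endpoint in $X$.
\item Any other component consists of a component of $\Sigma\setminus\Gamma_3$ with leaves attached. That component of $\Sigma\setminus\Gamma_3$ is a finite path or a ray, so it has one or two end vertices. The root is the first of them in a fixed Borel linear order of $X\sqcup Y$.
\end{itemize}
The set of roots is Borel by (F3). Let $\Gamma_1$ be the set of edges $(x,y)\in F$ such that the simple path in $F$ from $x$ to the root starts with $(x,y)$. Define $\Gamma_2$ in the same way, using the path from $y$. These two sets are analytic and they partition $F$, so they are Borel. Since the path from a vertex to its root is unique, $\Gamma_1$ is a graph and $\Gamma_2$ is an antigraph. The restrictions of $\pi$ to $\Gamma_1,\Gamma_2,\Gamma_3$ are the three terms of \eqref{eq:three}.
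\end{proof}

\begin{remark}
On the real line the third term is not needed. The support of the monotone plan is a forest with only countably many vertices of degree larger than one. Hence all but countably many of its components are single edges, and the roots can be chosen without removing anything. Thus $\kappa\leq2$ on $\R$, with equality for $\mu=\frac13\delta_0+\frac23\delta_1$ and $\nu=\frac23\delta_0+\frac13\delta_1$.
\end{remark}

All our lower bounds come from limits of finite transportation problems. We now describe this procedure in any dimension. A \emph{network} is a finite bipartite graph $G=(U,V,E)$, with $E\subset U\times V$.

\begin{definition}
A \emph{configuration} in $\R^d$ on a network $G$ assigns a position and a weight, $(x_u,\phi_u)$ or $(y_v,\psi_v)\in\R^d\times\R$, to each $u\in U$ and each $v\in V$. We require that the \emph{slack}
\[
\sigma(u,v):=\phi_u+\psi_v-\sca{x_u}{y_v}
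\]
is zero on $E$ and positive outside $E$, and that distinct vertices with a common neighbour have distinct positions.
\end{definition}

\noindent If $u$ is not isolated, then $\phi_u=\max_v(\sca{x_u}{y_v}-\psi_v)$, so its position determines its neighbours. The same holds on $V$. Hence distinct non-isolated vertices on the same side always have distinct positions.

\begin{definition}
A \emph{tower} is a sequence of networks $G_j=(U_j,V_j,E_j)$, $j\geq0$, with $E_0\neq\emptyset$, together with side-preserving homomorphisms $G_{j+1}\to G_j$ such that
\begin{enumerate}
\item[(T1)] all edges of $G_j$ have the same positive number of preimages in $E_{j+1}$;
\item[(T2)] two measures on $E_{j+1}$ with the same marginals have the same image on $E_j$.
\end{enumerate}
The tower is \emph{realizable} in $\R^d$ if there are nonempty families $\mathcal{C}_j$ of configurations on $G_j$ with the following property. Given a member of $\mathcal{C}_j$ and $\delta>0$, some member of $\mathcal{C}_{j+1}$ gives each vertex a position and a weight within $\delta$ of those of its image.
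\end{definition}

\noindent Let $E_\infty$ be the inverse limit of the sets $E_j$. It is a compact subset of $\varprojlim U_j\times\varprojlim V_j$, and we denote its projections by $U_\infty$ and $V_\infty$. We write $[e]$ and $[u]$ for the cylinders above an edge $e$ and a vertex $u$ of $G_j$. By (T1), the uniform probability measures on the sets $E_j$ define a probability measure $\lambda$ on $E_\infty$, with marginals $\lambda_U$ and $\lambda_V$. By (T2),
\begin{equation}
\label{eq:unique}
\lambda\text{ is the only measure on }E_\infty\text{ with marginals }\lambda_U\text{ and }\lambda_V.
\end{equation}

\begin{lemma}
\label{lm:limit}
If a tower is realizable in $\R^d$, there are continuous injections $x:U_\infty\to\R^d$ and $y:V_\infty\to\R^d$ such that $(x\times y)_\#\lambda$ is the unique optimal plan between its marginals.
\end{lemma}

\begin{proof}
We choose members of $\mathcal{C}_0,\mathcal{C}_1,\dots$ one after the other, with summable errors $\delta_j$. At level $j$ there are finitely many positive slacks and finitely many nonzero distances between positions. We take the later errors so small that, together, they change each of these numbers by less than half of its value.

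Positions and weights then converge uniformly to continuous functions $x,\phi$ on $U_\infty$ and $y,\psi$ on $V_\infty$. Two distinct points of $U_\infty$ lie above distinct non-isolated vertices of some $G_j$, so $x$ is injective, and so is $y$. The limit slack $\sigma$ vanishes on $E_\infty$. Any other pair lies above a non-adjacent pair of some $G_j$, and so it has positive slack.

We identify $U_\infty$ and $V_\infty$ with their images. The cost of a plan $\pi$ with marginals $\lambda_U$ and $\lambda_V$ equals $2\int\sigma\,{\rm d}\pi$ plus a constant. Hence $\pi$ is optimal if and only if it is concentrated on $E_\infty$, and \eqref{eq:unique} concludes the proof.
\end{proof}

\begin{remark}
\label{rmk:graph}
Let $\Gamma\subset E_\infty$ be a graph and let $u\in U_j$. As $e$ ranges over the edges at $u$, the sets $\Gamma\cap[e]$ have disjoint Borel projections on $U_\infty$. Therefore, if the first marginal of each $\lambda|_{[e]}$ is bounded by one measure $m$, the first marginal of $\lambda|_\Gamma$ is bounded by $m$ on $[u]$. The same holds for antigraphs and second marginals.
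\end{remark}

In the proof of Theorem \ref{thm:plane}, only the two-sided infinite paths had to be cut. Such paths are a familiar obstruction in measurable matching theory \cite{Lacz,BKS}. We now realize a dyadic analogue of Laczkovich's example \cite{Lacz} as a planar optimal plan.

\begin{theorem}
\label{thm:fold}
There are compactly supported probability measures on $\R^2$ whose optimal plan is unique and cannot be written in the form \eqref{eq:AV}.
\end{theorem}

\begin{proof}
Let $G_0$ be a single edge. If $G_j$ is the path $a_0a_1\cdots a_m$, where $m=2^j$, let $G_{j+1}$ be the path
\[
a'_m\cdots a'_1\,a_0\,a''_1\cdots a''_m,
\]
folded onto $G_j$ by $a_i',a_i''\mapsto a_i$. Condition (T1) is clear. Condition (T2) holds because a measure on the edges of a finite path is determined by its marginals.

We show that the tower is realizable in $\R^2$, taking as $\mathcal{C}_j$ the family of all configurations on $G_j$. Given a configuration on $G_j$, we split the vertices $a_m,a_{m-1},\dots,a_1$ in this order. Notice that, by changing the position and the weight of a vertex, we can add to its slack any affine function $\ell$ of the position of the opposite vertex. The position then moves by $-\nabla\ell$.

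When the turn of $a_i$ comes, we choose two affine functions $\ell',\ell''$ that vanish at the position of $a_{i-1}$ and have linearly independent gradients. For $i=m$ there is no other requirement. For $i<m$, the neighbours of $a_i$ are $a_{i-1},a'_{i+1},a''_{i+1}$, and we assume inductively that their positions are affinely independent. At these three positions, we give $\ell'$ the values $0,0,1$ and $\ell''$ the values $0,1,0$.

We obtain $a_i'$ and $a_i''$ from $a_i$ by adding $t'\ell'$ and $t''\ell''$ to its slack, with $t',t''>0$ small. The new vertices have distinct positions and exactly the required neighbours, and all the previous strict inequalities persist. If $i\geq2$, the determinant that tests the affine independence of $a_{i-2},a_i',a_i''$ is a polynomial in $(t',t'')$. Its coefficient of $t't''$ is $\det(\nabla\ell',\nabla\ell'')\neq0$, so a generic choice of $(t',t'')$ keeps the induction going. All the changes can be made arbitrarily small, which proves realizability.

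By Lemma \ref{lm:limit}, it remains to show that $\lambda$ is not concentrated on the union of a graph $\Gamma_1$ and an antigraph $\Gamma_2$. Suppose that it is, with $\Gamma_1$ and $\Gamma_2$ disjoint. Let $u\in U_j$ be an interior vertex of the path $G_j$, with edges $e$ and $e'$. At every later level, each vertex above $u$ has exactly two edges, one above $e$ and one above $e'$. Hence $\lambda|_{[e]}$ and $\lambda|_{[e']}$ both have first marginal $\frac12\lambda_U|_{[u]}$. The cylinders of the end vertices have total mass at most $2^{1-j}$. Using Remark \ref{rmk:graph} and letting $j\to\infty$, we see that the first marginal of $\lambda|_{\Gamma_1}$ is at most $\frac12\lambda_U$. Likewise, the second marginal of $\lambda|_{\Gamma_2}$ is at most $\frac12\lambda_V$.

Since $\lambda(\Gamma_1)+\lambda(\Gamma_2)=1$, both bounds are equalities. Then $2\lambda|_{\Gamma_1}$ has marginals $\lambda_U$ and $\lambda_V$, so it equals $\lambda$ by \eqref{eq:unique}. This contradicts $\lambda(\Gamma_2)=\frac12$.
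\end{proof}

To combine several examples into one, we use the following observation.

\begin{lemma}
\label{lm:union}
Let $\pi_1,\pi_2,\dots$ be a finite or infinite sequence of compactly supported plans on $\R^d\times\R^d$, each of which is the unique optimal plan between its marginals. Then there is a compactly supported plan, again uniquely optimal, which is a combination with positive coefficients of homothetic copies of all the $\pi_i$.
\end{lemma}

\begin{proof}
Let $B_i$ be the ball of centre $(2^{-i},0,\dots,0)$ and radius $2^{-i}/10$. Its distance from the other balls exceeds its diameter. We move $\pi_i$ into $B_i\times B_i$ by applying one homothety to both factors, and we let $\pi$ be a convex combination of the resulting plans with positive coefficients. In any plan with the marginals of $\pi$, the mass leaving $B_i$ equals the mass entering $B_i$. Coupling these two portions inside $B_i$, for all $i$, strictly lowers the cost unless they all vanish. So an optimal plan is concentrated on $\bigcup_iB_i\times B_i$, and on each block it agrees with $\pi$.
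\end{proof}

\begin{corollary}
\label{cor:plane}
The maximum of $\kappa(\mu,\nu)$ over $\mu,\nu\in\PP_2(\R^2)$ is $3$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:plane} gives $\kappa\leq3$. We apply Lemma \ref{lm:union} to the plan of Theorem \ref{thm:fold}, to a plan sending one atom to three atoms, and to a plan sending three atoms to one. The first is not carried by a graph and an antigraph, the second is not carried by two graphs, and the third is not carried by two antigraphs.
\end{proof}

\section{A Lower Bound for the Number of Deterministic Plans in Dimension Three}

We now construct towers of large degree that are realizable in $\R^3$. We work in $\R^4$, the space of positions and weights, and we replace each point of a configuration with a parabola.

Composition of maps is denoted by juxtaposition. We set $P(s)=(s,s^2)$ and $T_b(s)=s+b$. For an affine bijection $B(s)=as+b$ of $\R$, we define the affine bijection
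\[
\widehat B(\xi,\eta):=(a\xi+b,\;a^2\eta+2ab\xi+b^2)
\]
of $\R^2$, so that $\widehat BP=PB$. Polynomial curves and affine maps are compared through their coefficients.

\begin{definition}
A \emph{system} on a network $G=(U,V,E)$ consists of polynomial curves $\gamma_u:\R\to\R^4$ of degree at most two ($u\in U$), surjective affine maps $R_v:\R^4\to\R^2$ ($v\in V$), and real numbers $f_e$ ($e\in E$), called \emph{shifts}, such that
\begin{equation}
\label{eq:system}
R_v\gamma_u=PT_{f_e}\qquad\text{for every }e=(u,v)\in E.
\end{equation}
We denote by $\eta_v$ the second component of $R_v$. The system is \emph{free} if its shifts are linearly independent over $\Q$. It is \emph{flat} if all its shifts vanish, $\eta_v(\gamma_u(0))>0$ whenever $(u,v)\notin E$, and $\eta_v\neq\eta_{v'}$ whenever $v\neq v'$ have a common neighbour.
\end{definition}

\begin{definition}
A linear surjection $z:\R^4\to\R^2$ is a \emph{shadow} of a system if the following conditions hold.
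\begin{enumerate}
\item[(S1)] For each $u$ there is an affine bijection $L_u$ of $\R^2$ with $L_uz\gamma_u=P$. We denote its second component by $\tau_u$.
\item[(S2)] We have $\tau_u(z\gamma_{u'}(0))>0$ whenever $u'\neq u$.
\item[(S3)] There are vectors $\zeta\in\R^2$ and $\omega\in\ker z$ such that $\partial_\zeta\tau_u>0$ for all $u$ and $\partial_\omega\eta_v>0$ for all $v$.
\end{enumerate}
A system is \emph{admissible} if it is flat, has a shadow, and is a limit of free systems on the same network.
\end{definition}

\noindent Condition (S1) says that $z\gamma_u$ is a nondegenerate parabola, so $L_u$ is unique and depends continuously on $z\gamma_u$. Therefore (S1)--(S3) persist under small perturbations of the system and of $z$.

\begin{lemma}
\label{lm:config}
Consider an admissible system, and linear coordinates $(x,\phi)\in\R^3\times\R$ on $\R^4$ in which every $\eta_v$ is strictly increasing in $\phi$. Then the relations
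\[
\gamma_u(0)=(x_u,\phi_u),\qquad\eta_v(x,\phi)=b_v\big(\phi+\psi_v-\sca{x}{y_v}\big),\quad b_v>0,
\]
define a configuration in $\R^3$.
\end{lemma}

\begin{proof}
The slack is $\eta_v(\gamma_u(0))/b_v$, which is zero on $E$ and positive elsewhere. Two vertices with a common neighbour and the same position also have the same weight. For $u\neq u'$, this would give $\gamma_u(0)=\gamma_{u'}(0)$, which contradicts (S2) because $\tau_u(z\gamma_u(0))=0$. For $v\neq v'$, it would make $\eta_v$ and $\eta_{v'}$ proportional. Both equal $s^2$ along the curve of the common neighbour, so they would coincide, which contradicts flatness.
\end{proof}

Such coordinates exist by (S3). We now define the covers that we need. Given a network $G$ and integers $n\geq1$ and $N\geq2$, let
\[
I:=E\times\{1,\dots,n\},\qquad Q:=\{1,\dots,N\}^I,
\]
where $Q$ is a single point if $E=\emptyset$. We write $\one_i$ for the coordinate vector of an index $i$. For $w=1,\dots,n$, the network $G^w$ has sides $U\times Q$ and $V\times Q$, and
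\begin{equation}
\label{eq:cover}
(u,k)\text{ is adjacent to }(v,k')\quad\Longleftrightarrow\quad e=(u,v)\in E\ \text{ and }\ k'=k+\one_{(e,w)}.
\end{equation}
Each edge of $G$ has $(1-\frac1N)\#Q$ edges of $G^w$ above it, and no two of them share a vertex.

The next lemma is the main step. Independent shifts let us spread the copies of each vertex along its parabola. On the cover, a family of commuting shears then lets us replace each shift with an arbitrary affine map. Generic slopes for these maps produce independent shifts on the cover, so that the procedure can be repeated. This last computation is a form of the Magnus embedding of the free metabelian group \cite{Magnus}.

\begin{lemma}
\label{lm:lift}
Let $S$ be an admissible system on $G$ and let $\delta>0$. There are flat systems $S^1,\dots,S^n$ on $G^1,\dots,G^n$ and a linear map $z$ such that:
\begin{enumerate}
\item[(a)] the curve or the map of each vertex of $G^w$ is within $\delta$ of that of its image in $G$;
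\item[(b)] $z$ is a shadow of every $S^w$, with the same vectors $\zeta$ and $\omega$, and the curves $z\gamma^w_{(u,k)}$ do not depend on $w$;
\item[(c)] $(S^1,\dots,S^n)$ is a limit of $n$-tuples of systems in which the curves $z\gamma^w_{(u,k)}$ do not depend on $w$, and the shifts of all $n$ systems, taken together, are linearly independent over $\Q$.
\end{enumerate}
In particular, each $S^w$ is admissible.
\end{lemma}

\begin{proof}
Let $z$ be a shadow of $S$. After perturbing it, we may assume that the linear part of each $R_v$ is injective on $\ker z$. We complete $z$ to linear coordinates $(z,p)\in\R^2\times\R^2$. Let $S^0$ be a free system close to $S$; how close is specified below. From now on, the symbols $\gamma_u,R_v,f_e,L_u$ refer to $S^0$. The partial differential $D_v$ of $R_v$ with respect to $p$ is an invertible $2\times2$ matrix.

We first construct systems on $G^1,\dots,G^n$ that depend continuously on two parameters, $\chi\in(0,\infty)^I$ and $\theta\in\R^I$. For $i\in I$ and $k\in Q$, let
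\[
A_i(s):=\chi_i(s+\theta_i),\qquad B_k(s):=\chi^k(s+\sca{k}{\theta}),\qquad\text{where }\chi^k=\prod_{i\in I}\chi_i^{k_i}.
\]
For $i=(e,w)$ with $e=(u,v)$, we define the affine shear
\[
g_i(z,p):=\Big(z,\;p+D_v^{-1}\big(\widehat A_i(L_u(z))-\widehat T_{f_e}(L_u(z))\big)\Big).
\]
These shears preserve $z$ and commute with each other. From \eqref{eq:system} and $L_uz\gamma_u=P$, we get
\begin{equation}
\label{eq:shear}
R_vg_i\gamma_u=PT_{f_e}+(PA_i-PT_{f_e})=PA_i.
\end{equation}
For $k\in Q$, define $\bar k\in\mathbb{Z}^E$ by $\bar k_e=\sum_{w=1}^nk_{(e,w)}$, and let $g^w_k:=\prod_{e\in E}(g_{(e,w)})^{\bar k_e}$. We set
\[
\gamma^w_{(u,k)}:=(g^w_k)^{-1}\gamma_uB_k,\qquad\qquad R^w_{(v,k)}:=\widehat B_k^{-1}R_v\,g^w_k.
\]
If $e=(u,v)\in E$ and $\bar k'=\bar k+\one_e$, then $g^w_{k'}(g^w_k)^{-1}=g_{(e,w)}$, and \eqref{eq:shear} gives
\begin{equation}
\label{eq:lifted}
R^w_{(v,k')}\gamma^w_{(u,k)}=PB_{k'}^{-1}A_{(e,w)}B_k.
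\end{equation}
This applies, in particular, to an edge of $G^w$, where $k'=k+\one_i$ and $i=(e,w)$. In this case $A_iB_k(s)=\chi^{k'}(s+\sca{k}{\theta}+\chi^{-k}\theta_i)$, hence
\begin{equation}
\label{eq:newshift}
B_{k'}^{-1}A_iB_k(s)=s+(\chi^{-k}-1)\theta_i.
\end{equation}
We have thus defined a system on $G^w$, with shifts $(\chi^{-k}-1)\theta_i$. The curve $z\gamma^w_{(u,k)}=z\gamma_uB_k$ does not depend on $w$, and (S1) holds with $L_{(u,k)}=\widehat B_k^{-1}L_u$. It remains to choose $S^0$, $\theta$, and $\chi$, in this order.

\emph{Choice of $S^0$.} Consider the values $\chi=(1,\dots,1)$ and $\theta_{(e,w)}=f_e$. All the new shifts vanish, all the shears are the identity, and $B_k$ is the translation by $\sca{\bar k}{f}$. As $S^0\to S$, we have $f\to0$, so the data of each vertex of $G^w$ tend to those of its image in $S$. We fix $S^0$ so close to $S$ that (a) holds with strict inequality and the following properties are inherited from $S$:
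\begin{itemize}
\item $\eta^w_{(v,k')}(\gamma^w_{(u,k)}(0))>0$ whenever $(u,v)\notin E$;
\item (S2) holds for vertices above distinct elements of $U$, and (S3) holds with the vectors $\zeta$ and $\omega$ of $S$;
\item distinct neighbours of a vertex $(u,k)$ have distinct functions $\eta$, since they lie above distinct neighbours of $u$.
\end{itemize}
Moreover, for $e=(u,v)\in E$, we have
\[
\eta^w_{(v,k')}(\gamma^w_{(u,k)}(0))=\sca{\bar k+\one_e-\bar k'}{f}^2.
\]
Since $S^0$ is free, this is positive unless $\bar k'=\bar k+\one_e$.

\emph{Choice of $\theta$.} We keep $\chi=(1,\dots,1)$ and perturb $\theta$ so that its entries become linearly independent over $\Q$. We take the perturbation so small that the finitely many open conditions obtained above still hold. For the remaining pairs, those with $e=(u,v)\in E$ and $\bar k'=\bar k+\one_e$, formula \eqref{eq:lifted} gives
\[
\eta^w_{(v,k')}(\gamma^w_{(u,k)}(0))=\sca{k+\one_{(e,w)}-k'}{\theta}^2,
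\]
which vanishes only on the edges of $G^w$. Similarly,
\[
\tau_{(u,k')}(z\gamma^w_{(u,k)}(0))=\sca{k-k'}{\theta}^2>0\qquad\text{if }k\neq k'.
\]
The resulting systems $S^w$ are therefore flat and satisfy (a) and (b).

\emph{Choice of $\chi$.} To prove (c), we keep $\theta$ fixed and let $\chi\to(1,\dots,1)$ through vectors whose entries are algebraically independent over the countable field $\Q(\theta)$. Distinct edges of $G^1,\dots,G^n$ correspond to distinct pairs $(i,k)$ in \eqref{eq:newshift}. Suppose that
\[
\sum_{i,k}c_{i,k}(\chi^{-k}-1)\theta_i=0,\qquad c_{i,k}\in\Q.
\]
No $k$ in this sum is zero, so the coefficient of $\chi^{-k}$ gives $\sum_ic_{i,k}\theta_i=0$. Hence all the $c_{i,k}$ vanish.
\end{proof}

Covers do not increase degrees. To increase them, we glue the systems $S^w$ along their common shadow. Let $G^+$ be the network obtained from the disjoint union of $G^1,\dots,G^n$ by adding, for each $a\in U\times Q$, a new vertex $a^*$ adjacent to the $n$ copies of $a$. This operation is modelled on the product with a polygon in \cite{Ziegler}.

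\begin{lemma}
\label{lm:glue}
If $G$ carries an admissible system, then so does $G^+$.
\end{lemma}

\begin{proof}
Take $S^1,\dots,S^n$ and $z$ from Lemma \ref{lm:lift}. We use the letter $a$ for elements of $U\times Q$ and the letter $b$ for elements of $V\times Q$. By (b), the maps $L_a$ and $\tau_a$ do not depend on $w$.

The vectors $\zeta$ and $\omega$ that satisfy (S3) for all $w$ form nonempty open cones in $\R^2$ and in $\ker z$. Choosing a basis in each cone, we obtain linear coordinates $(z_1,z_2,p_1,p_2)$ in which the shadow is $(z_1,z_2)$, every $\tau_a$ is strictly increasing in $z_1$ and $z_2$, and every $\eta^w_b$ is strictly increasing in $p_1$ and $p_2$. For $t>0$, let
\[
q=(q_1,q_2):=(z_1-tp_1,\;z_2+tp_2).
\]
If $t$ is small, $q$ satisfies (S1) and (S2) for each $S^w$, with maps $\tilde L^w_a$ whose second components $\tilde\tau^w_a$ are strictly increasing in $q_2$. From now on we use $(z,q)$ as coordinates on $\R^4$. Since $p_1=(z_1-q_1)/t$ and $p_2=(q_2-z_2)/t$, we can fix $t$ so small that, in these coordinates,
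\begin{equation}
\label{eq:signs}
\partial_{z_1}\eta^w_b>0\qquad\text{and}\qquad\partial_{q_2}\eta^w_b>0\qquad\text{for all }b,w.
\end{equation}
For $K>0$, let $H(z,q):=(z,\widehat T_K(q))$. Its powers are
\[
H^j(z,q)=(z,\;q_1+Kj,\;q_2+2Kjq_1+K^2j^2).
\]
If an affine function $\ell$ is strictly increasing in $q_2$ and $j\neq0$, then $\ell H^j\to+\infty$ pointwise as $K\to\infty$. We can therefore fix $K$ such that
\begin{equation}
\label{eq:far}
\eta^w_b\big(H^{w'-w}\gamma^{w'}_{a'}(0)\big)>0\qquad\text{and}\qquad\tilde\tau^w_a\big(qH^{w'-w}\gamma^{w'}_{a'}(0)\big)>0
\end{equation}
for all $a,a',b$ and all $w\neq w'$.

We assign the curve $H^w\gamma^w_a$ and the map $R^w_bH^{-w}$ to the vertices $a$ and $b$ of $G^w$, and the map $L_az$ to $a^*$. Since $zH=z$, this is a system on $G^+$ with vanishing shifts.

This system is flat. Positivity on non-adjacent pairs is inherited inside each $G^w$, follows from \eqref{eq:far} between different copies, and follows from (S2) for $z$ at the vertices $a^*$. Two neighbours of a copy of $a$ either belong to the same $G^w$, and then have distinct functions $\eta$, or one of them is $a^*$. In the second case, the function of $a^*$ does not depend on $q_2$, while the other one does.

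The map $q$ is a shadow of this system. Condition (S1) holds with the maps $\tilde L^w_a\widehat T_K^{-w}$. Condition (S2) is inherited inside each copy and follows from \eqref{eq:far} between different copies. The linear part of $H$ fixes the coordinate vectors of $q_2$ and $z_1$. Hence (S3) holds with $\zeta$ the direction of $q_2$, and with $\omega$ the direction of $z_1$, which lies in $\ker q$. Here we use \eqref{eq:signs} for the old vertices and $\partial_{z_1}\tau_a>0$ for the new ones.

Finally, we apply the same assignment, with the same $H$, to the approximating $n$-tuples in (c), using their own maps $L_a$. We obtain systems on $G^+$ that converge to ours. Their shifts are linearly independent over $\Q$ on the old edges and vanish on the new ones. We now reparametrize the curve of the $w$-th copy of $a$ by a small translation $s\mapsto s+t_{a,w}$. This adds $t_{a,w}$ to the shift of each edge at that vertex, and exactly one of these edges is new. If the numbers $t_{a,w}$ and the old shifts are jointly linearly independent over $\Q$, the resulting system is free.
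\end{proof}

Thanks to Lemmas \ref{lm:lift} and \ref{lm:glue}, we can prove our main result.

\begin{theorem}
\label{thm:space}
For every integer $r\geq1$ and every $\eps>0$, there are compactly supported probability measures $\mu$ and $\nu$ on $\R^3$ whose optimal plan $\pi$ is unique, is a sum of $r$ deterministic plans, and satisfies
\begin{equation}
\label{eq:main}
\pi(\Gamma)\leq\frac{1+\eps}{r}\qquad\text{for every graph and every antigraph }\Gamma.
\end{equation}
\end{theorem}

\begin{proof}
Choose integers $N,N_0,N_1,\ldots\geq2$ such that
\begin{equation}
\label{eq:loss}
\Big(1-\frac1N\Big)^r\prod_{j\geq0}\Big(1-\frac1{N_j}\Big)\geq\frac1{1+\eps}.
\end{equation}
The network with $U=\{u\}$ and $V=\emptyset$ carries the admissible system $\gamma_u(s)=(s,s^2,0,0)$. Starting from it, we apply Lemma \ref{lm:glue} $r$ times, with parameters $n=r$ and $N$. Each application raises the maximal degree on the first side by at most one, and
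\[
\frac{\#V^+}{\#U^+}=\frac{\#V}{\#U}+\frac1r,\qquad\qquad\frac{\#E^+}{\#U^+}=\Big(1-\frac1N\Big)\frac{\#E}{\#U}+1.
\]
We obtain a network $G_0$ that carries an admissible system. The vertices of $U_0$ have degree at most $r$, and
\[
\#U_0=\#V_0,\qquad\qquad\#E_0\geq r\Big(1-\frac1N\Big)^r\#U_0.
\]

For $j\geq0$, let $G_{j+1}$ be the cover \eqref{eq:cover} of $G_j$ with parameters $n=1$ and $N_j$, and identify $I$ with $E_j$. Condition (T1) holds. On an edge joining $(u,k)$ to $(v,k')$, the difference $k'_e-k_e$ equals $1$ if the edge lies above $e$, and $0$ otherwise. Hence a measure $\rho$ on $E_{j+1}$ gives the edges above $e$ the mass
\[
\int k'_e\,{\rm d}\rho-\int k_e\,{\rm d}\rho,
\]
which depends only on the marginals of $\rho$. This proves (T2), by the potential argument of \cite{Kun}.

We fix coordinates $(x,\phi)$ as in Lemma \ref{lm:config} for the system on $G_0$. Let $\mathcal{C}_j$ consist of the configurations given by the admissible systems on $G_j$ whose functions $\eta_v$ are all strictly increasing in $\phi$. This last condition is open, and positions and weights depend continuously on the curves and the maps. By Lemma \ref{lm:lift} with $n=1$, the tower is therefore realizable in $\R^3$. Lemma \ref{lm:limit} turns $\lambda$ into a unique optimal plan $\pi$ through injections of the two factors, so it suffices to prove the remaining claims for $\lambda$.

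By \eqref{eq:loss}, for every $j$ we have
\[
\#U_j=\#V_j\leq\frac{1+\eps}{r}\,\#E_j.
\]
The uniform probability measures on the sets $U_j$ define a probability measure $m$ on their inverse limit. Fix $e\in E_0$. A vertex $u\in U_j$ meets at most one edge above $e$, so the first marginal of $\lambda|_{[e]}$ gives $[u]$ a mass of at most
\[
\frac1{\#E_j}\leq\frac{1+\eps}{r}\,m([u]).
\]
This holds for all cylinders, so that marginal is bounded by $\frac{1+\eps}{r}m$. Remark \ref{rmk:graph}, applied to the vertices of $U_0$, gives \eqref{eq:main} for graphs. The same argument on the second side gives it for antigraphs.

To conclude, we label the edges at each vertex of $U_0$ with distinct numbers in $\{1,\dots,r\}$. The part of $E_\infty$ above the edges with a given label is a graph, so $\lambda$ is a sum of $r$ deterministic plans.
\end{proof}

\begin{corollary}
\label{cor:space}
Let $d\geq3$. For every $r\in\{1,2,\dots\}\cup\{\infty\}$, there are compactly supported probability measures $\mu$ and $\nu$ on $\R^d$, with a unique optimal plan, such that $\kappa(\mu,\nu)=r$.
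\end{corollary}

\begin{proof}
Since $\R^3$ embeds isometrically in $\R^d$, we may assume $d=3$. For finite $r$, we use Theorem \ref{thm:space} with $\eps=1/r$. Any $r-1$ graphs or antigraphs then carry a mass of at most $1-r^{-2}$. For $r=\infty$, we apply Lemma \ref{lm:union} to the sequence of these examples.
\end{proof}

\begin{remark}
The construction also has a finite consequence. A cycle of $G_{j+1}$ projects to a closed non-backtracking walk in $G_j$ that crosses each edge equally often in the two directions, so the girth at least doubles at each level. By (S2), the points $\gamma_u(0)$ are the vertices of their convex hull. The neighbours of $v$ span a face of this polytope, which lies in the plane $R_v^{-1}(0)$. Thus, in polytopes in $\R^4$, the incidence graph between the vertices and a family of faces of dimension at most two can have arbitrarily large girth and average degree at the same time. The vertices and the polygonal faces of the products in \cite{Ziegler} give large degrees with girth $8$.
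\end{remark}

\begin{remark}
Theorem \ref{thm:space} is sharp in two respects. A sum of $r$ deterministic plans gives mass at least $1/r$ to some graph or antigraph, so the constant in \eqref{eq:main} cannot be lowered below $1/r$. The dimension cannot be lowered either. By Theorem \ref{thm:plane}, any two measures in $\PP_2(\R^2)$ have an optimal plan of which one graph and one antigraph carry all but an arbitrarily small part.
\end{remark}

\end{document}
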